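\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\wowa}{\mathrm{wowa}}
\newcommand{\WOWA}{\mathrm{WOWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{The average-case ratio of WOWA cost aggregation\\ in robust discrete optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with discrete optimization problems with $K$ cost scenarios under the weighted OWA (WOWA) criterion. A known algorithm replaces the costs of each element by their WOWA value and solves one deterministic problem. Its worst-case ratio is $v_1K$, where $v_1$ is the largest weight. Here its average-case ratio, taken for the worst problem and the worst criterion, is determined exactly for every distribution of independent costs. For uniform costs it equals $\eu=2.718\ldots$ Correlation between scenarios can restore the ratio $v_1K$. A different aggregation is shown to be asymptotically optimal for all problems with bounded exchangeable costs, once the optimum is large compared with $\log K$. For the assignment problem the limiting ratio is given in closed form.
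\end{abstract}

\section{Introduction}

A decision maker who must choose a path, an assignment or a set of items often knows only a list of $K$ cost scenarios and their probabilities. Minimizing the expected cost ignores risk, while the min-max approach~\cite{KY} ignores the probabilities. The \emph{Weighted Ordered Weighted Averaging} (WOWA) operator of Torra~\cite{To}, which extends the OWA operator of Yager~\cite{Ya}, uses both. It combines the probability vector $\pmb p$ with weights $v_1\geq\dots\geq v_K$ that describe risk aversion.

Kasperski and Zieli\'nski~\cite{KZ16}, extending their work on OWA~\cite{KZ15}, proposed a simple algorithm for this criterion: aggregate the $K$ costs of every element by WOWA and solve the resulting deterministic problem. They proved a tight worst-case ratio of $v_1K$. In their tests on random selection and assignment instances the error never exceeded 32\%, although the guarantee allowed up to 638\%. They also suggested that correlated costs might be less favorable. This raises the question studied here. \emph{If an adversary chooses the problem, the number of scenarios, the probabilities and the weights, and only the costs are random, how bad can the algorithm be?}

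Later work has concentrated on the worst case. Better bounds for OWA were obtained by scenario aggregation~\cite{CGKZ} and by comparison of norms~\cite{BGKZ}, and the min-max shortest path problem has an $O(\log n\log K)$-approximation in quasi-polynomial time~\cite{LXZ}. For the min-max criterion all these bounds grow with $K$, and constant ratios are impossible for selection and shortest path unless P${}={}$NP~\cite{KKZ,CMM}. The closest results on random costs concern budget constraints in complete graphs. Frieze and Tkocz~\cite{FT} found the asymptotic optimum for spanning trees with one budget. Frieze, Pegden, Sorkin and Tkocz~\cite{FPST} treated paths, matchings and tours with several budgets, up to factors that may depend on the number of budgets. We know of no average-case analysis of the algorithm from~\cite{KZ16}, even for the min-max criterion. We prove the following.

\begin{enumerate}
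\item If the costs are independent copies of a random variable $\xi$, then the supremum of the ratio between the expected value of the algorithm and the expected optimum equals an explicit quantity $C(\xi)$. For the uniform distribution on $[0,1]$ it equals $\eu$. For the exponential distribution it is infinite.
\item Correlation alone can raise the ratio arbitrarily close to $v_1K$, even if every single cost remains uniform. However, for costs in $[0,1]$ that are independent across elements and exchangeable across scenarios, one deterministic computation gives a solution $\tilde X$ with
\[
\sqrt{\Ex[\WOWA(\tilde X)]}\leq\sqrt{\Ex[\OPT]}+\sqrt{4\ln K+2}.
\]
\item On large random assignment instances the ratio of the algorithm from~\cite{KZ16} has an explicit limit. For equal probabilities this is the arithmetic mean of the numbers $j/(v_1+\dots+v_j)$ divided by their geometric mean. It is always below $\eu/2\approx1.36$.
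\end{enumerate}

The proofs rest on one probability vector, the lexicographically optimal base of Fujishige~\cite{Fu}. It is also the maximum entropy element of the core, and Galand, Perny and Spanjaard~\cite{GPS} used core elements, including this one, as lower bounds in exact methods for the Choquet integral. Our contribution is to show how accurate this bound is on random costs. The comparison of a box with a simplex in Lemma~\ref{lemdom} is related to Lozanovskii's factorization~\cite{Lo}, and elements that are cheap in every coordinate are also used in~\cite{FPST}. Conditioning on the identity of the optimal solution, as in Theorem~\ref{thmlin}, goes back to work on random linear programs~\cite{DFM}.

Section~\ref{secForm} states the problem and constructs the lower bound. Sections~\ref{secInd}, \ref{secCor} and~\ref{secAss} prove the three results in turn.

\section{Problem formulation}
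\label{secForm}

We are given elements $E=\{e_1,\dots,e_n\}$ and a nonempty family $\Phi\subseteq2^E$ of feasible solutions. In the \textsc{Selection} problem, for example, $\Phi$ consists of all sets of a given size $k$. Scenario $j\in[K]=\{1,\dots,K\}$ has probability $p_j>0$ and gives $e_i$ the cost $c_{ji}\geq0$. We number the scenarios so that $p_1\leq\dots\leq p_K$. Write $\pmb c^i=(c_{1i},\dots,c_{Ki})$ and
\[
\pmb F(X)=(F_1(X),\dots,F_K(X))=\sum_{e_i\in X}\pmb c^i .
\]

The weights $v_1\geq\dots\geq v_K\geq0$ sum to one. Put $W_j=v_1+\dots+v_j$, and let $w^*$ be the piecewise linear function through $(0,0)$ and the points $(j/K,W_j)$. Since $w^*$ is concave, the set function $f(S)=w^*(\sum_{j\in S}p_j)$ is submodular. For a permutation $\sigma$ of $[K]$ let $S^\sigma_j=\{\sigma(1),\dots,\sigma(j)\}$. If $a_{\sigma(1)}\geq\dots\geq a_{\sigma(K)}\geq0$, then
\begin{equation}
\label{eqwowa}
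\wowa(\pmb a)=\sum_{j\in[K]}\bigl(f(S^\sigma_j)-f(S^\sigma_{j-1})\bigr)a_{\sigma(j)}
=\int_0^\infty f(\{j:a_j>t\})\,\mathrm dt .
\end{equation}
This function is monotone, positively homogeneous and 1-Lipschitz in the maximum norm. It is a maximum of linear functions by~\cite[Lemma~1]{KZ16}, and hence subadditive. For uniform $\pmb p$ and $\pmb v=(1,0,\dots,0)$ it equals $\max_ja_j$. The problem is to minimize $\WOWA(X)=\wowa(\pmb F(X))$ over $X\in\Phi$, and $\OPT$ denotes the minimum.

The algorithm from~\cite{KZ16} returns a cheapest solution $\hat X$ for the costs $\hat c_i=\wowa(\pmb c^i)$. Throughout, ties are broken by a fixed linear order on $\Phi$.

We now construct a lower bound. Let $Q$ be the largest convex function on $[0,K]$ such that $Q(0)=0$ and $Q(j)\leq f([j])$ for $j\in[K]$. Define
\[
q_j=Q(j)-Q(j-1),\qquad j\in[K].
\]
Then $0<q_1\leq\dots\leq q_K$ and $\sum_jq_j=1$. If $\pmb p$ is uniform, so is $\pmb q$. The sample problem in~\cite{KZ16} has $\pmb v=(0.5,0.3,0.2,0)$ and, after sorting, $\pmb p=(0.1,0.2,0.2,0.5)$. The values $f([j])$ are $0.2$, $0.56$, $0.8$, $1$, so $\pmb q=(\frac15,\frac4{15},\frac4{15},\frac4{15})$.

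We call a vector $\pmb a$ \emph{opposite to} $\pmb q$ if $q_j\geq q_l$ implies $a_j\leq a_l$. The next lemma is a special case of Fujishige's theorem~\cite{Fu}, and we include its short proof.

\begin{lem}
\label{lemq}
Every $\pmb a\geq\pmb 0$ satisfies $\wowa(\pmb a)\geq\pmb q\cdot\pmb a$. Equality holds if $\pmb a$ is opposite to $\pmb q$.
\end{lem}
\begin{proof}
Let $0=j_0<\dots<j_s=K$ be the endpoints of the maximal linear pieces of $Q$. Put $T_r=[j_r]$ and $B_r=T_r\setminus T_{r-1}$. Then $f(T_r)=Q(j_r)=\sum_{j\in T_r}q_j$. As the probabilities are sorted, $f(S)\geq f([\,|S|\,])\geq Q(|S|)$ for every $S\subseteq[K]$. By submodularity,
\begin{align*}
f(S\cap T_r)-f(S\cap T_{r-1})&\geq f(T_{r-1}\cup(S\cap B_r))-f(T_{r-1})\\
&\geq Q(j_{r-1}+|S\cap B_r|)-Q(j_{r-1})=\sum_{j\in S\cap B_r}q_j .
\end{align*}
Summing over $r$ gives $f(S)\geq\sum_{j\in S}q_j$, and the inequality follows from~(\ref{eqwowa}). If $\pmb a$ is opposite to $\pmb q$, then each set $\{j:a_j>t\}$ is one of the sets $T_r$, which gives equality.
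\end{proof}

Let $\tilde X$ be a cheapest solution for the costs $\tilde c_i=\pmb q\cdot\pmb c^i$, and put
\[
A=\sum_{e_i\in\hat X}\hat c_i,\qquad L=\sum_{e_i\in\tilde X}\tilde c_i .
\]
Lemma~\ref{lemq} and subadditivity show that in every instance
\begin{equation}
\label{eqchain}
L\leq\OPT\leq\WOWA(\hat X)\leq A .
\end{equation}
From now on the matrix $(c_{ji})$ is random, and $\Pr$ and $\Ex$ refer to its distribution. The data $\Phi$, $K$, $\pmb v$ and $\pmb p$ are fixed before it is drawn.

\section{Independent costs}
\label{secInd}

In this section we find the exact average-case ratio of $\hat X$. Let $\xi\geq0$ be a random variable with $0<\Ex[\xi]<\infty$. The Chernoff bound for $\Pr[\xi\leq x]$ is
\[
G(x)=\inf_{y\geq0}\Ex\bigl[\eu^{y(x-\xi)}\bigr].
\]
For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, Cram\'er's theorem~\cite[Section~2.2]{DZ} states that
\begin{equation}
\label{eqcramer}
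\Pr[\xi_1+\dots+\xi_N\leq Nx]^{1/N}\ \text{ is at most $G(x)$ and tends to $G(x)$ as $N\to\infty$.}
\end{equation}
We measure the loss in the Chernoff bound along the cost axis:
\[
C(\xi)=\inf\{C\geq1:\ \Pr[\xi\leq Cx]\geq G(x)\text{ for all }x>0\},
\]
where $\inf\emptyset=\infty$. A finite infimum is attained, because distribution functions are right-continuous.

\subsection{The upper bound}

For a single vector, $\wowa(\pmb a)$ can be $K$ times larger than $\pmb q\cdot\pmb a$. The following lemma shows that the distributions of the two quantities are much closer.

\begin{lem}
\label{lemdom}
Let $\pmb\xi$ consist of $K$ independent copies of $\xi$, and let $C(\xi)\leq C<\infty$. Then for every $r\geq0$,
\[
\Pr[\wowa(\pmb\xi)\leq Cr]\geq\Pr[\pmb q\cdot\pmb\xi\leq r].
\]
\end{lem}
\begin{proof}
Jensen's inequality gives $G(\Ex[\xi])=1$, so $\xi\leq C\,\Ex[\xi]$ almost surely. This settles the case $r\geq\Ex[\xi]$. Let $\underline x$ be the essential infimum of $\xi$. For $r<\underline x$ the right-hand side is zero. By right-continuity, it remains to consider $\underline x<r<\Ex[\xi]$.

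The function $\mu(y)=\Ex[\xi\eu^{-y\xi}]/\Ex[\eu^{-y\xi}]$ is positive and continuous, and it decreases from $\Ex[\xi]$ to $\underline x$ as $y$ runs over $[0,\infty)$. Since all $q_j$ are positive, there is $\lambda>0$ for which the numbers $x_j=\mu(\lambda q_j)$ satisfy $\pmb q\cdot\pmb x=r$. The vector $\pmb x$ is opposite to $\pmb q$, so $\wowa(\pmb x)=r$ by Lemma~\ref{lemq}.

The convex function $y\mapsto\Ex[\eu^{y(x_j-\xi)}]$ has derivative zero at $\lambda q_j$, so its value there is $G(x_j)$. Markov's inequality and the definition of $C(\xi)$ now give
\[
\Pr[\pmb q\cdot\pmb\xi\leq r]\leq\Ex\bigl[\eu^{\lambda\pmb q\cdot(\pmb x-\pmb\xi)}\bigr]
=\prod_{j\in[K]}G(x_j)\leq\prod_{j\in[K]}\Pr[\xi\leq Cx_j]=\Pr[\pmb\xi\leq C\pmb x].
\]
On the last event, $\wowa(\pmb\xi)\leq C\,\wowa(\pmb x)=Cr$.
\end{proof}

\begin{thm}
\label{thmup}
Let all costs be independent, and let $c_{1i},\dots,c_{Ki}$ be copies of a variable $\xi_i$ with $C(\xi_i)\leq C<\infty$. Then for all $\Phi$, $K$, $\pmb v$ and $\pmb p$,
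\[
\Ex[\WOWA(\hat X)]\leq C\cdot\Ex[\OPT]\qquad\text{and}\qquad
\Ex\Bigl[\ln\frac{\WOWA(\hat X)}{\OPT}\Bigr]\leq\ln C,
\]
where $0/0$ is read as $1$.
\end{thm}
\begin{proof}
By Lemma~\ref{lemdom}, $\hat c_i$ is stochastically dominated by $C\tilde c_i$. Each of the families $(\hat c_i)$ and $(\tilde c_i)$ is independent, and the optimal value of a deterministic problem is nondecreasing in the costs. Hence $A$ is stochastically dominated by $CL$. The first claim follows from~(\ref{eqchain}).

For the second, let $\phi_N(t)=\ln\min\{N,\max\{1/N,t\}\}$. Then
\[
\Ex[\phi_N(A)-\phi_N(L)]\leq\Ex[\phi_N(CL)-\phi_N(L)]\leq\ln C .
\]
The variable $\phi_N(A)-\phi_N(L)$ is nonnegative and tends to $\ln(A/L)$ as $N\to\infty$; note that $L=0$ implies $A=0$. Fatou's lemma and~(\ref{eqchain}) finish the proof.
\end{proof}

\subsection{The lower bound}

The constant in Theorem~\ref{thmup} is best possible for every distribution.

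\begin{thm}
\label{thmlow}
Let all costs be independent copies of $\xi$. The supremum of $\Ex[\WOWA(\hat X)]/\Ex[\OPT]$ over all $\Phi$, $K$, $\pmb v$ and $\pmb p$ equals $C(\xi)$. It is approached by \textsc{Selection} with the min-max criterion.
\end{thm}
\begin{proof}
By Theorem~\ref{thmup}, it is enough to show that the supremum is at least $C'$ whenever $1\leq C'<C(\xi)$. There are $x>0$ and $\theta$ with
\[
\Pr[\xi\leq C'x]<\theta<G(x).
\]
We select $k$ out of $n=k\lceil K\theta^{-K}\rceil+k$ items under the min-max criterion. We let first $K$ and then $k$ tend to infinity.

\emph{The value of $\hat X$.} Call a cost \emph{high} if it exceeds $C'x$. An item has at most $\beta K$ high costs with probability at most
\[
\bigl((\eu/\beta)^{\beta}\Pr[\xi\leq C'x]^{1-\beta}\bigr)^K .
\]
Fix $\beta>0$ so small that the base of this power is less than $\theta$. Then with probability $1-o(1)$ all $n$ items have more than $\beta K$ high costs.

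Condition on the multiset of costs of each item, and suppose that this event holds. The solution $\hat X$ is now determined, while the costs of different items are arranged in independent uniformly random orders. Let $Y$ count the scenarios in which all $k$ items of $\hat X$ have high costs. Its mean is at least $\beta^kK$. Its variance is at most its mean, since its indicator summands have nonpositive covariances. By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$. Thus, as $K\to\infty$,
\begin{equation}
\label{eqalg}
\Ex[\WOWA(\hat X)]\geq(1-o(1))\,kC'x .
\end{equation}

\emph{The optimum.} By~(\ref{eqcramer}) there are $N$ and $M\geq x$ such that, with some probability $\pi>\theta^N$, $N$ independent copies of $\xi$ have average at most $x$ and maximum at most $M$. Call such an $N$-tuple \emph{light}. In particular $\Pr[\xi\leq x]>0$, so we can fix an integer $b\geq1$ with
\[
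\pi^b\Pr[\xi\leq x]^N\geq\theta^{(b+1)N}.
\]
Let $K$ be a multiple of $(b+1)N$. Given $T\subseteq[K]$ with $|T|=K/(b+1)$, cut $[K]\setminus T$ into consecutive blocks of size $N$. A cost vector is \emph{$T$-good} if its entries in $T$ are at most $x$ and all the blocks are light. This has probability at least $\theta^K$. Conditionally on being $T$-good, every entry lies in $[0,M]$ and, by symmetry within the blocks, has mean at most $x$.

Set $k$ spare items aside and divide the rest into $k$ equal groups. In step $t=1,\dots,k$, let $T$ consist of the $K/(b+1)$ scenarios with the largest totals so far, and take the first $T$-good item of group $t$. A step fails with probability at most $\eu^{-K}$. If some step fails, we use the spare items as the solution. Failures thus contribute at most $k\eu^{-K}\cdot kK\Ex[\xi]=o(1)$ to $\Ex[\OPT]$. For the analysis, we continue the process after a failure with a fictitious vector drawn from the same conditional distribution.

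Let $D_{jt}$ be the total in scenario $j$ after $t$ steps, minus $tx$. For each $j$ this is a supermartingale with increments in $[-M,M]$. Azuma's inequality gives
\[
\Pr[D_{jt}>k^{2/3}]\leq\eta_k:=\exp\bigl(-k^{1/3}/(2M^2)\bigr).
\]
By Markov's inequality and a union bound over $t$, with probability at least $1-k(b+1)\eta_k$ there are at all times fewer than $K/(b+1)$ scenarios with $D_{jt}>k^{2/3}$. Every such scenario belongs to $T$ in the next step, so its value of $D_{jt}$ does not increase. On this event, therefore, $D_{jk}\leq k^{2/3}+M$ for all $j$. In any case the totals are at most $kM$. Hence, as $K\to\infty$,
\begin{equation}
\label{eqopt}
\Ex[\OPT]\leq kx+k^{2/3}+M+k^2(b+1)M\eta_k+o(1).
\end{equation}
The constants $M$ and $b$ do not depend on $k$. Dividing~(\ref{eqalg}) by~(\ref{eqopt}) and letting $k\to\infty$ gives the lower bound $C'$.
\end{proof}

The proof uses only one property of $\hat c_i$, namely that it is a symmetric function of $\pmb c^i$. So no other symmetric aggregation of the element costs has a better guarantee for the min-max criterion.

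\begin{cor}
\label{corunif}
Assign to each element an arbitrary interval in $[0,\infty)$, and draw all costs independently and uniformly from these intervals. Then for all $\Phi$, $K$, $\pmb v$ and $\pmb p$,
\[
\Ex[\WOWA(\hat X)]\leq\eu\cdot\Ex[\OPT].
\]
The constant $\eu$ cannot be improved, even if all intervals equal $[0,1]$.
\end{cor}
\begin{proof}
Let $\xi$ be uniform on $[a,a+h]$. Then $\Ex[\eu^{y(x-\xi)}]\leq\eu^{y(x-a)}/(hy)$. Thus $G(x)=0$ for $x\leq a$. For $x>a$, the choices $y=0$ and $y=1/(x-a)$ give
\[
G(x)\leq\min\{1,\eu(x-a)/h\}\leq\Pr[\xi\leq\eu x].
\]
Hence $C(\xi)\leq\eu$. For the interval $[0,1]$ we have $\Pr[\xi_1+\dots+\xi_N\leq1]=1/N!$, so~(\ref{eqcramer}) yields $C(\xi)/N\geq G(1/N)\geq(N!)^{-1/N}$. Letting $N\to\infty$ gives $C(\xi)=\eu$. Now apply Theorems~\ref{thmup} and~\ref{thmlow}.
\end{proof}

The tests in~\cite{KZ16} use integer costs, which arise by rounding down uniform costs from $[0,101]$. Rounding does not increase $A$ and lowers $L$ by at most $\max_{X\in\Phi}|X|$. For that generator we therefore get $\Ex[\WOWA(\hat X)]\leq\eu\,(\Ex[\OPT]+\max_{X\in\Phi}|X|)$. On the other hand, the proof of Lemma~\ref{lemdom} shows that $C(\xi)=\infty$ whenever $\xi$ is unbounded. In particular, no constant ratio holds for exponential costs.

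\section{Correlated costs}
\label{secCor}

In this section the vectors $\pmb c^i$ remain independent, but each is only assumed to be \emph{exchangeable}, which means that its distribution is invariant under permutations of the scenarios. We first confirm that correlation can harm $\hat X$.

\begin{thm}
\label{thmbad}
Let $K\geq2$, let $\pmb p$ be uniform and let $\gamma<v_1K$. There is an exchangeable distribution on $[0,1]^K$ with uniform marginals such that $\Ex[\WOWA(\hat X)]>\gamma\,\Ex[\OPT]$ for arbitrarily large \textsc{Selection} instances with vectors $\pmb c^i$ drawn independently from it.
\end{thm}
\begin{proof}
Fix $0<\delta<v_1/2$ and $0<\epsilon<\delta^2/32$, and put $\eta=\epsilon\delta$. Let $\pmb U$ be uniform on $[0,1]^K$, and let $\pmb J$ be an independent, uniformly chosen standard unit vector. An item has type~1 or type~2, with probability $\eta/2$ each. Its cost vector is then, respectively,
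\[
\epsilon\bigl((v_1-2\delta)\pmb 1+\delta\pmb U\bigr)\qquad\text{or}\qquad\epsilon(\pmb J+\delta\pmb U).
\]
These two types contribute a function $\psi\leq\eta/(\epsilon\delta)=1$ to the density of each coordinate. Otherwise the item has type~3, and its costs are independent with density $(1-\psi)/(1-\eta)\leq2$ on $[0,1]$. The mixture is exchangeable and has uniform marginals.

Let $k=\lfloor\eta n/4\rfloor$. Items of type~1 have $\hat c_i<\epsilon v_1$. An item with some cost at least $\epsilon$, in particular one of type~2, has $\hat c_i\geq\epsilon v_1$. An item of type~3 has all costs below $\epsilon$ with probability at most $(2\epsilon)^2<\delta\eta/8$.

By the law of large numbers, the following holds with probability $1-o(1)$ as $n\to\infty$. There are more than $k$ items of each of the types~1 and~2. At least $(1-\delta)k$ items of $\hat X$ have type~1. The first $k$ items of type~2 cost at most $k\epsilon(1/K+2\delta)$ in every scenario. Since always $\OPT\leq k$, the ratio of expectations is at least
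\[
\frac{(1-\delta)(v_1-2\delta)}{1/K+2\delta}-o(1),
\]
which exceeds $\gamma$ for small $\delta$ and large $n$.
\end{proof}

The solution $\tilde X$ is as easy to compute as $\hat X$, and it is not misled by correlation. The next theorem assumes nothing about $\Phi$, and different elements may have different distributions.

\begin{thm}
\label{thmlin}
Let $\pmb c^1,\dots,\pmb c^n$ be independent exchangeable vectors in $[0,1]^K$. For every $s>0$, with probability at least $1-K^2\eu^{-s}$,
\[
\sqrt{\WOWA(\tilde X)}\leq\sqrt L+\sqrt{2s}.
\]
Moreover, $\sqrt{\Ex[\WOWA(\tilde X)]}\leq\sqrt{\Ex[L]}+\sqrt{4\ln K+2}$. In both bounds $L$ may be replaced by $\OPT$.
\end{thm}
\begin{proof}
Fix distinct scenarios $j$ and $l$ with $q_j\geq q_l$. Write $c_{ji}-c_{li}=\varepsilon_id_i$ with $d_i\geq0$ and $\varepsilon_i\in\{-1,1\}$, tossing a fair coin when $d_i=0$. Condition on the unordered pairs $\{c_{ji},c_{li}\}$ and on all costs in the other scenarios. The signs $\varepsilon_i$ are then independent and uniform. Up to a constant, $\tilde c_i$ equals $\varepsilon_id_i(q_j-q_l)/2$, so it is nondecreasing in $\varepsilon_i$.

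Fix $X\in\Phi$, and condition also on the signs outside $X$. Lowering the cost of an element of $X$ helps $X$ at least as much as any other solution. Thus the event $\{\tilde X=X\}$ is decreasing in the remaining signs. The event
\[
\mathcal B_X=\Bigl\{\sum_{e_i\in X}\varepsilon_id_i>\Bigl(2s\sum_{e_i\in X}d_i^2\Bigr)^{1/2}\Bigr\}
\]
is increasing, and it has probability at most $\eu^{-s}$ by Hoeffding's inequality. Harris' inequality~\cite{Ha} says that an increasing and a decreasing event of independent signs are nonpositively correlated. After removing the conditioning we obtain
\[
\Pr[\mathcal B_X\text{ and }\tilde X=X]\leq\eu^{-s}\Pr[\tilde X=X].
\]
Summing over $X\in\Phi$ gives $\Pr[\mathcal B_{\tilde X}]\leq\eu^{-s}$.

Write $F_j=F_j(\tilde X)$. Since $d_i^2\leq c_{ji}+c_{li}$, outside $\mathcal B_{\tilde X}$ we have
\[
F_j-F_l\leq\sqrt{2s(F_j+F_l)}\leq\sqrt{2s}\,\bigl(\sqrt{F_j}+\sqrt{F_l}\bigr),
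\]
and so $\sqrt{F_j}\leq\sqrt{F_l}+\sqrt{2s}$. With probability at least $1-K^2\eu^{-s}$ this holds for all pairs with $q_j\geq q_l$. Define $a_l=\max\{F_j:q_j\geq q_l\}$. Then $\pmb a\geq\pmb F(\tilde X)$, and $\pmb a$ is opposite to $\pmb q$. Lemma~\ref{lemq} and the concavity of the square root yield
\[
\WOWA(\tilde X)\leq\wowa(\pmb a)=\pmb q\cdot\pmb a\leq\sum_{l\in[K]}q_l\bigl(\sqrt{F_l}+\sqrt{2s}\bigr)^2\leq\bigl(\sqrt L+\sqrt{2s}\bigr)^2 .
\]

Finally, $\Delta=\sqrt{\WOWA(\tilde X)}-\sqrt L$ is nonnegative and satisfies
\[
\Ex[\Delta^2]\leq2\int_0^\infty\min\{1,K^2\eu^{-s}\}\,\mathrm ds=4\ln K+2 .
\]
The second bound follows from Minkowski's inequality, and the last claim from~(\ref{eqchain}).
\end{proof}

\begin{cor}
\label{corasy}
Consider a sequence of instances as in Theorem~\ref{thmlin}, with $K\geq2$ and $\Ex[\OPT]/\ln K\to\infty$. Then $\Ex[L]\sim\Ex[\OPT]\sim\Ex[\WOWA(\tilde X)]$.
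\end{cor}

The growth condition cannot be dropped. For uniform $\pmb p$ the cost $\tilde c_i$ is a symmetric function of $\pmb c^i$, so the lower bound of Theorem~\ref{thmlow} applies to $\tilde X$ as well.

\section{The assignment problem}
\label{secAss}

We now let $\Phi$ be the set of perfect matchings of the complete bipartite graph with $m$ nodes on each side. We keep $K\geq2$, $\pmb v$ and $\pmb p$ fixed and let $m\to\infty$. We need a standard exchange argument.

\begin{lem}
\label{lemshort}
Let the edge costs be independent copies of a fixed nonnegative variable that is at most $t$ with probability $u>0$. With probability $1-\eu^{-\Omega(m)}$, no optimal assignment has an edge of cost greater than $3t$.
\end{lem}
\begin{proof}
Call an edge \emph{cheap} if it costs at most $t$. By the Chernoff bound, with probability $1-\eu^{-\Omega(m)}$ every node has at least $um/2$ cheap edges. Except with probability $4^m(1-u)^{u^2m^2/4}$, any two sets of at least $um/2$ nodes on opposite sides are joined by a cheap edge.

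Assume both properties, and number the nodes so that an optimal assignment consists of the edges $(i,i)$. For each $i$ there are $r$ and $s$ such that $(i,r)$, $(r,s)$ and $(s,i)$ are cheap. The closed walk $i\to r\to s\to i$ contains a cycle through $i$ of length at most three. Reassigning along it replaces $(i,i)$, and possibly other edges, by at most three cheap edges. By optimality, $(i,i)$ costs at most $3t$.
\end{proof}

Define
\[
Z=\int_{\mathbb R_+^K}\eu^{-\wowa(\pmb a)}\,\mathrm d\pmb a,\qquad
\pmb z=\frac1{KZ}\int_{\mathbb R_+^K}\pmb a\,\eu^{-\wowa(\pmb a)}\,\mathrm d\pmb a .
\]
Both integrals reduce to finite sums. On the cone of vectors sorted by $\sigma$, substitute $\pmb a=\sum_jt_j\pmb 1_{S_j^\sigma}$ with $t_j\geq0$, where $\pmb 1_S$ is the characteristic vector of $S$. This preserves volume, and $\wowa(\pmb a)=\sum_jt_jf(S^\sigma_j)$. Hence
\begin{equation}
\label{eqZ}
Z=\sum_\sigma\prod_{j\in[K]}\frac1{f(S^\sigma_j)},\qquad
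\pmb z=\frac1{KZ}\sum_\sigma\Bigl(\prod_{j\in[K]}\frac1{f(S^\sigma_j)}\Bigr)\sum_{j\in[K]}\frac{\pmb 1_{S^\sigma_j}}{f(S^\sigma_j)} .
\end{equation}

\begin{thm}
\label{thmass}
For the assignment problem with independent costs uniform on $[0,1]$,
\[
\lim_{m\to\infty}\frac{\Ex[\WOWA(\hat X)]}{\Ex[\OPT]}=\Lambda(\pmb v,\pmb p):=\frac{\wowa(\pmb z)}{(Zq_1\cdots q_K)^{1/K}},
\qquad
\lim_{m\to\infty}\frac{\Ex[\WOWA(\tilde X)]}{\Ex[\OPT]}=1 .
\]
\end{thm}
\begin{proof}
We have $\wowa(\pmb a)\geq\pmb q\cdot\pmb a\geq q_1\max_ja_j$. So for $t\leq q_1$, the subsets $\{\wowa(\pmb a)\leq t\}$ and $\{\pmb q\cdot\pmb a\leq t\}$ of $\mathbb R_+^K$ lie in the unit cube. By homogeneity, for such $t$,
\[
\Pr[\hat c_i\leq t]=\frac{Zt^K}{K!},\qquad\Pr[\tilde c_i\leq t]=\frac{t^K}{K!\,q_1\cdots q_K}.
\]
The smallest cost $\tilde c_i$ at a given node therefore has mean $\Omega(m^{-1/K})$, and $\Ex[L]=\Omega(m^{1-1/K})\to\infty$. Corollary~\ref{corasy} gives the second limit and shows that $\Ex[\OPT]\sim\Ex[L]$.

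Put $\kappa=(Zq_1\cdots q_K)^{-1/K}$, which is at least one because $\hat c_i\geq\tilde c_i$. The truncated costs $\min\{\hat c_i,q_1\}$ and $\min\{\kappa\tilde c_i,q_1\}$ have the same distribution. Apply Lemma~\ref{lemshort} to them with $t=q_1/4$. With probability $1-\eu^{-\Omega(m)}$, the truncation changes neither optimal value. All these values are $O(m)$, so
\begin{equation}
\label{eqAL}
\Ex[A]=\kappa\,\Ex[L]+o(1).
\end{equation}

Write $\pmb a=t\pmb b$ with $\wowa(\pmb b)=1$. In these coordinates Lebesgue measure is the product of $t^{K-1}\mathrm dt$ and a finite measure in $\pmb b$. Integrating out $t$ in the definitions of $Z$ and $\pmb z$ shows that the latter measure has barycenter $\pmb z$. Consequently $\Ex[\pmb c^i\mid\hat c_i]=\hat c_i\pmb z$ whenever $\hat c_i\leq q_1$.

Now condition on all the values $\hat c_i$, which determine $\hat X$ and $A$. By Lemma~\ref{lemshort}, outside an event of probability $\eu^{-\Omega(m)}$ all edges of $\hat X$ have $\hat c_i\leq q_1$. Then $F_j(\hat X)$ is a sum of independent variables in $[0,1]$ with total mean $Az_j$, so its variance is at most $Az_j$. By the Lipschitz property, the conditional mean of $|\WOWA(\hat X)-A\,\wowa(\pmb z)|$ is at most $\sum_j\sqrt{Az_j}$. Thus
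\[
\Ex[\WOWA(\hat X)]=\wowa(\pmb z)\,\Ex[A]+O\bigl(\sqrt{\Ex[A]}\bigr).
\]
Together with~(\ref{eqAL}) and $\Ex[\OPT]\sim\Ex[L]\to\infty$, this gives the first limit.
\end{proof}

\begin{cor}
\label{corowa}
If $\pmb p$ is uniform, then
\[
\Lambda(\pmb v,\pmb p)=\frac{\frac1K\sum_{j\in[K]}j/W_j}{\bigl(\prod_{j\in[K]}j/W_j\bigr)^{1/K}}\leq\frac{K+1}{2(K!)^{1/K}}<\frac\eu2 .
\]
The first inequality is an equality for the min-max criterion. Furthermore, $\Lambda(\pmb v,\pmb p)=1$ only if $\pmb v$ is uniform.
\end{cor}
\begin{proof}
Here $f(S^\sigma_j)=W_j$ and $q_j=1/K$. By~(\ref{eqZ}), $Z=K!/\prod_jW_j$ and every coordinate of $\pmb z$ equals $K^{-2}\sum_jj/W_j$. This gives the formula. The sequences $W_j$ and $j/W_j$ are both nondecreasing, so the AM--GM inequality and Chebyshev's sum inequality yield
\[
\Bigl(\frac1K\sum_j\frac j{W_j}\Bigr)\Bigl(\prod_jW_j\Bigr)^{1/K}\leq\Bigl(\frac1K\sum_j\frac j{W_j}\Bigr)\Bigl(\frac1K\sum_jW_j\Bigr)\leq\frac{K+1}2,
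\]
with equality when all $W_j=1$. The bound $\eu/2$ follows from $K!>((K+1)/\eu)^K$. Finally, $\Lambda=1$ forces $j/W_j$ to be constant, which means that $\pmb v$ is uniform.
\end{proof}

As an illustration, take the most risk-averse weights tested in~\cite{KZ16}, for which $W_j$ is proportional to $1-10^{-4j/K}$. With equal probabilities the limiting error is about 6\% for $K=2$ and 15\% for $K=10$. Unequal probabilities can increase it. For $\pmb v=(1,0)$, formula~(\ref{eqZ}) gives $\Lambda\approx1.061$ when $\pmb p=(0.5,0.5)$ and $\Lambda\approx1.098$ when $\pmb p=(0.35,0.65)$. These are limits for continuous costs, so they need not match tests with $m\leq50$.

\section{Conclusions}

We have determined the average-case ratio of elementwise WOWA aggregation for every distribution of independent costs. For uniform costs the worst-case factor $v_1K$ is replaced by the sharp constant $\eu$, whatever the underlying problem. The independence of scenarios is essential for this guarantee. Aggregation by the vector $\pmb q$ needs only exchangeability, and it is asymptotically optimal when the optimum is large compared with $\log K$. It also provides the lower bound $L$, which is valid for every instance, so it is reasonable to compute both $\hat X$ and $\tilde X$ and keep the better one. We have not determined the supremum of $\Lambda(\pmb v,\pmb p)$ over all weights and unequal probabilities. By Corollaries~\ref{corunif} and~\ref{corowa}, the supremum over all $K$, $\pmb v$ and $\pmb p$ lies between $\eu/2$ and $\eu$.

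\end{document}
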